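# Network Inhibition with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the network inhibition problem, an attacker divides a budget among the edges of a network so as to minimize the maximum flow. When damage is linear in the amount spent, no constant-factor approximation is known for general graphs. We ask how the best achievable ratio depends on the *damage law* $\varphi$, which gives the fraction of an edge's capacity that survives a given effort.

Assuming the Small-Set Expansion Hypothesis and $P\ne NP$, we answer this for every efficiently computable convex law and every step law. The threshold is the price of anarchy $\rho$ of selfish routing with latency function $\hat\varphi(1/z)$, where $\hat\varphi$ is the convex envelope of $\varphi$. For example, it is $4/3$ for $\varphi(x)=1/(1+x)$, and $(1+1/\sqrt\sigma)/2$ when a destroyed edge keeps a fraction $\sigma$ of its capacity.

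Our algorithms are unconditional. Whenever $\rho$ is finite, they give a $(\rho+\epsilon)$-approximation on arbitrary networks without exceeding the budget. Under the hypothesis, every constant ratio below $\rho$ is NP-hard, even for undirected networks. For directed networks, any such ratio would also give a constant-factor approximation for treewidth. For convex laws we extend both bounds to any fixed number of budgets.

## 1 INTRODUCTION

Suppose that inspectors are to be posted on the roads used by a smuggler. One inspector cuts the traffic on a road to a half, two cut it to a third, and three to a quarter. No number of them closes the road. How close can an efficient algorithm come to the best division of a fixed amount of inspection time?

This is a case of the network inhibition problem of Phillips [11]. In her basic model, capacity falls linearly to zero as money is spent. She observed that convex damage is more realistic, and extended her planar algorithms to it by simulating a convex edge with parallel linear edges. That simulation shows that piecewise-linear convex damage is no harder than linear damage. We ask when diminishing returns make the problem *easier* on general graphs, and by exactly how much.

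**Problem Statement:** A *damage law* is a nonincreasing function $\varphi:[0,\infty)\to[0,1]$ that is continuous at $0$ and has $\varphi(0)=1$. The law is fixed. The input is a directed or undirected network with source $s$, sink $t$, $n$ nodes and $m$ edges, together with a budget $B>0$. Parallel edges are allowed. Edge $e$ has capacity $c_e>0$ and destruction cost $d_e\in(0,\infty]$. Spending $b$ on it leaves capacity

$$f_e(b)=c_e\,\varphi(b/d_e).$$

As in [11], an edge with $d_e=\infty$ is indestructible.

By the max-flow min-cut theorem, the attacker may confine the attack to one cut. A *strategy* is therefore an $s$-$t$ cut $X$ with an amount $b_e\ge0$ for each $e\in X$. It *spends* $\sum_{e\in X}b_e$ and has *value* $\sum_{e\in X}f_e(b_e)$. Let $R(B)$ be the infimum of the values of strategies spending at most $B$. An *$r$-approximation* is a polynomial-time algorithm that returns such a strategy with value at most $rR(B)$.

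Our algorithms treat two kinds of law. The first is a convex law that can be evaluated in polynomial time. (We describe evaluation as exact; a small relative error only changes $\epsilon$ below.) The second is a *step law*, a right-continuous law with finitely many rational steps. It models a finite choice of attacks on each edge.

For a nonincreasing $f:[0,\infty)\to[0,\infty)$, let $\beta(f)$ be the least $\beta\ge0$ such that

$$f(ux)\ \ge\ (1-\beta u)\,f(x)\qquad\text{for all }x,u\ge0. \tag{1}$$

Only $x>0$ and $u>1$ matter, and always $\beta(f)\le1$. Put

$$\rho(f)=\frac1{1-\beta(f)}\in[1,\infty].$$

We write $\hat f$ for the *convex envelope* of $f$, the largest convex function below it.

We show that $\rho(\hat\varphi)$ is the approximation threshold of network inhibition, in the following sense.

- For every convex or step law with $\rho(\hat\varphi)<\infty$ and every fixed $\epsilon>0$, there is a $(\rho(\hat\varphi)+\epsilon)$-approximation (Theorems 4 and 5). For convex laws it uses $O(\log\log m)$ minimum cut computations.
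- For every law and every constant $1\le r<\rho(\hat\varphi)$, an $r$-approximation for directed networks gives a constant-factor approximation for treewidth (Theorem 2). Under the Small-Set Expansion Hypothesis (SSEH) [12], achieving ratio $r$ is NP-hard even for undirected networks (Theorem 3).

Table 1 gives examples. Under SSEH and $P\ne NP$, a convex law admits a constant ratio exactly when doubling the effort never divides the surviving capacity by more than a constant.

| Damage law $\varphi(x)$ | Threshold $\rho(\hat\varphi)$ |
|---|---|
| $1/(1+x)$ | $4/3$ |
| $(1+x)^{-\alpha}$, $\alpha>0$ | $\big(1-\alpha(\alpha+1)^{-(\alpha+1)/\alpha}\big)^{-1}$ |
| $\max\{\sigma,\,1-(1-\sigma)x\}$, $0<\sigma<1$ | $(1+1/\sqrt\sigma)/2$ |
| $1$ for $x<1$, and $\sigma$ for $x\ge1$ | $(1+1/\sqrt\sigma)/2$ |
| linear, all-or-nothing, or $e^{-x}$ | $\infty$ |

*Table 1: Approximation thresholds for general graphs. The upper bounds are unconditional. The lower bounds assume SSEH and $P\ne NP$.*

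The first two entries are familiar as the prices of anarchy of selfish routing with linear and degree-$\alpha$ latencies. The correspondence holds for every law. If $\ell(z)=f(1/z)$, then

$$\beta(f)=\sup_{0<z\le y,\ \ell(y)>0}\frac{z\,(\ell(y)-\ell(z))}{y\,\ell(y)}.$$

This is the parameter of Correa, Schulz and Stier-Moses [7]. Thus $\rho(f)$ is Roughgarden's anarchy value, or Pigou bound, for $\ell$ [16]. It is the worst price of anarchy when the latencies are constants or rescalings of $\ell$.

We know of no earlier study of approximability as a function of the damage law. Phillips [11] and Wood [17] proved strong NP-hardness for linear or all-or-nothing damage. Planar networks admit pseudopolynomial algorithms and approximation schemes [11, 19]. For general undirected networks with all-or-nothing damage, Chestnut and Zenklusen [5] give a $2(n-1)$-approximation, and show that ratio $n^{o(1)}$ would imply the same for densest $k$-subgraph. Chuzhoy et al. [6] prove related hardness results for $k$-route cuts. Damage that stops at a positive capacity goes back to McMasters and Mustin [8], and Aissi, Chen and Ravi [1] give bicriteria approximations for a version in which nodes are attacked.

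The closest algorithm is that of Burch et al. [4], which develops a relaxation proposed at the end of [11]. It returns either a $(1+1/\epsilon)$-approximate attack or an attack that may overspend by a factor $1+\epsilon$. We use the same relaxation in Lagrangian form. Our contribution is to determine the exact cost of removing the overspending, and to show that, under the assumptions above, no efficient algorithm does better. Our hardness construction has the shape of the reductions from bisection used for exact hardness [10, 11].

Section 2 relates $\rho$ to the trade-off between budget and residual capacity. Section 3 proves the lower bounds. Sections 4 and 5 give the algorithms for convex laws and step laws. Section 6 treats several budgets, and Section 7 lists open problems.

## 2 STRUCTURE OF THE OPTIMAL TRADE-OFF

In this section we show that $\rho$ measures how far the function $R$ can be from convex. We then collect the analytic facts needed later and derive Table 1.

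The function $R$ is the lower envelope of the cut functions of [11]. Its convex envelope $\hat R(B)$ is the best expected value for a randomized attacker who must meet the budget only on average. Note that $\beta(f)$ is unchanged by rescaling either axis, and is zero for constant $f$. Hence $\beta(f_e)\le\beta(\varphi)$ and $\beta(\hat f_e)\le\beta(\hat\varphi)$ for every edge.

**Theorem 1** *For a convex law $\varphi$, the supremum of $R(B)/\hat R(B)$ over all networks and budgets with $R(B)>0$ is $\rho(\varphi)$. Paths with two edges suffice to approach it.*

*Proof.* Let $\beta=\beta(\varphi)$ and $u\ge1$. Take a strategy that spends at most $uB$ and has value $C$, and divide all its amounts by $u$. The new value $C'$ is at least $R(B)$, and (1) gives $C\ge(1-\beta u)C'$. Since also $C\ge0$, we get

$$R(uB)\ge(1-\beta u)R(B).$$

For $u<1$ this holds by monotonicity. The right side is affine in $u$, so it is also a lower bound on $\hat R(uB)$. Taking $u=1$ gives $\hat R(B)\ge(1-\beta)R(B)$.

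Conversely, fix $x>0$ with $\varphi(x)>0$, and fix $u\ge1$. Put an edge of capacity $1/\varphi(x)$ and destruction cost $1$ in series with an indestructible edge of capacity $1$. Then $R(0)=R(x)=1$ and $R(ux)=\varphi(ux)/\varphi(x)$. Mixing budgets $0$ and $ux$ gives

$$\hat R(x)\le1-\frac1u\Big(1-\frac{\varphi(ux)}{\varphi(x)}\Big).$$

The infimum of the right side over $x$ and $u$ is $1-\beta$. ∎

The extremal network is the planar dual of Pigou's example: his two parallel roads have become two edges in series.

Call $f$ *$K$-doubling* if $f(x)\le Kf(2x)$ for all $x$, where $K\ge1$.

**Lemma 1** *Let $f$ be nonnegative and nonincreasing.*

*(a) If $\beta(f)\le\beta<1$, then $f$ is $K$-doubling for a $K$ depending only on $\beta$. Conversely, if $f$ is $K$-doubling, then $\beta(f)<1$.*

*(b) If $f$ is convex and $K$-doubling and $0\le\eta\le1/2$, then $f(x/(1+\eta))\le(1+2K\eta)f(x)$.*

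*(c) If $f$ is $K$-doubling and affine on $[x,y]$, then $f(x)\le2Kf(y)$.*

*Proof.* (a) For $u=2/(1+\beta)>1$, inequality (1) reads $f(ux)\ge\frac{1-\beta}{1+\beta}f(x)$. Apply it $\lceil\log_u2\rceil$ times. For the converse, the quantity $(1-f(ux)/f(x))/u$ is at most $1-1/K$ when $1\le u\le2$, and at most $1/2$ when $u\ge2$.

(b) We have $x/(1+\eta)\ge(1-2\eta)x+2\eta(x/2)$. Use monotonicity, convexity, and $f(x/2)\le Kf(x)$.

(c) We have $f(x)/2\le f((x+y)/2)\le f(y/2)\le Kf(y)$. ∎

A doubling function that is positive near $0$ is positive everywhere. So if $\rho(\hat\varphi)$ is finite, then $\hat\varphi$ and $\varphi$ never vanish.

We can now derive Table 1. For $\varphi(x)=(1+x)^{-\alpha}$ and $u\ge1$, we have $\inf_x\varphi(ux)/\varphi(x)=u^{-\alpha}$. With $p=1/u$,

$$\beta(\varphi)=\max_{0\le p\le1}(p-p^{\alpha+1})=\alpha(\alpha+1)^{-(\alpha+1)/\alpha}.$$

For the third law, $\varphi(ux)/\varphi(x)$ is least at $x=1/u$. With $z=\varphi(1/u)$,

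$$\beta(\varphi)=\max_{\sigma\le z\le1}\frac{(1-z)(1-\sigma/z)}{1-\sigma}=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}.$$

The third law is the convex envelope of the fourth. The envelopes of the laws in the last row are not doubling.

## 3 HARDNESS RESULTS

In this section we turn the gap of Theorem 1 into a computational lower bound. We place many small copies of the two-edge path side by side and join their middle nodes by a graph $J$. If $J$ is cheap to split, the attacker can imitate the randomized strategy by concentrating on some of the paths. Conversely, any attack that does well must reveal a cheap split.

Let $J$ be a capacitated graph or digraph with a probability measure $\pi$ on its nodes, all data being rational. Write $w(U)$ for the capacity leaving a node set $U$. A *$\gamma$-chain of width $\kappa$* is a sequence of sets

$$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_l=V(J)$$

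with $w(U_i)\le\kappa$ and $\pi(U_i\setminus U_{i-1})\le\gamma$ for every $i\geq 1$.

**Lemma 2** *Let $\varphi$ be any law, and suppose inhibition under $\varphi$ has an $r$-approximation with $1\le r<\rho(\hat\varphi)$. For every sufficiently small rational $\gamma>0$, there is a polynomial-time algorithm with the following property. Given $J$, $\pi$ and a rational $\kappa>0$ such that a $\gamma$-chain of width $\kappa$ exists, it finds a set $U$ with*

$$\gamma\le\pi(U)\le1-\gamma\qquad\text{and}\qquad w(U)\le\kappa/\gamma. \tag{2}$$

*For undirected $J$, it calls the approximation only on an undirected network.*

*Proof.* We first fix constants that depend only on $\varphi$ and $r$. The function $\hat\varphi$ is nonincreasing and is continuous on $(0,\infty)$. Since $1-1/r<\beta(\hat\varphi)$, inequality (1) fails for $\hat\varphi$ with $\beta=1-1/r$. Writing $p=1/u$, we obtain $x>0$ and $0<p<1$ with $\hat\varphi(x)>0$ and

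$$1-p+p\,\frac{\hat\varphi(x/p)}{\hat\varphi(x)}<\frac1r.$$

By continuity we may take $x$ and $p$ rational.

The number $\hat\varphi(x/p)$ is the infimum of

$$z=\theta\varphi(y_1)+(1-\theta)\varphi(y_2)$$

over $\theta\in[0,1]$ and $0\le y_1\le y_2$ with $\theta y_1+(1-\theta)y_2\le x/p$. Choose these parameters with $z$ close to the infimum, increasing $\theta$ slightly if necessary to make it rational. Choose a rational $c$ slightly above $1/\hat\varphi(x)$. We can then ensure $1-p+pcz<1/r$ and $c\hat\varphi(x)>1$. For every sufficiently small $\gamma$,

$$r(1-p+pcz+2\gamma)<1-\gamma
\qquad\text{and}\qquad
c\,\hat\varphi\Big(\frac{x}{1-\gamma}\Big)\ge1. \tag{3}$$

Now build the network. Make the edges of $J$ indestructible and multiply their capacities by $\gamma/\kappa$. Add $s$ and $t$. For each node $v$ of $J$, add

- an indestructible edge $(v,t)$ of capacity $\pi(v)$;
- two edges $(s,v)$ with destruction costs $\theta\pi(v)$ and $(1-\theta)\pi(v)$, each with capacity $c$ times its cost.

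Omit edges of capacity zero. The budget is $x$. The cut with source side $\{s\}\cup U$ consists of the edges $(v,t)$ for $v\in U$, the edges $(s,v)$ for $v\notin U$, and the edges of $J$ leaving $U$.

Some member $U$ of the chain has $1-p\le\pi(U)\le1-p+\gamma$. For each $v\notin U$, spend $y_1\theta\pi(v)$ and $y_2(1-\theta)\pi(v)$ on the two edges $(s,v)$. This spends at most $p\cdot x/p=x$ and has value at most $(1-p+\gamma)+pcz+\gamma$. By (3), the approximation returns a strategy of value less than $1-\gamma$.

Let $\{s\}\cup U$ now be the source side of the returned cut. The edges of $J$ show that $w(U)<\kappa/\gamma$. The edges into $t$ show that $\pi(U)<1-\gamma$.

Suppose that $\pi(U)<\gamma$, and put $q=1-\pi(U)$. The cut edges at $s$ have total destruction cost $q$ and receive at most $x$ in total. By $\varphi\ge\hat\varphi$ and Jensen's inequality, they contribute

$$\sum_e c\,d_e\,\varphi(b_e/d_e)\ \ge\ cq\,\hat\varphi(x/q)\ \ge\ 1-\gamma,$$

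where the last step uses (3). This is a contradiction, so $U$ satisfies (2). ∎

**Theorem 2** *Let $\varphi$ be any law and let $1\le r<\rho(\hat\varphi)$ be a constant. If inhibition of directed networks under $\varphi$ has an $r$-approximation, then treewidth has a polynomial-time constant-factor approximation.*

*Proof.* Apply Lemma 2 with $\gamma=1/g$ for a large integer $g$. Let $H$ be a graph of treewidth less than $\tau$, and put $N=2g^3\tau$. We first show how to split any set $W$ of exactly $N$ nodes of $H$.

There is a set $Y$ of at most $g\tau$ nodes such that each component of $H-Y$ has at most $N/g$ nodes of $W$. To see this, root a tree decomposition with bags of size at most $\tau$. Take a lowest bag whose subtree contains more than $N/g$ undiscarded nodes of $W$. Add that bag to $Y$, discard the nodes of its subtree, and repeat. There are at most $g$ rounds.

Form a digraph $J$ with two nodes $v',v''$ and an arc $(v',v'')$ of capacity $1$ for each node $v$ of $H$. For each edge $uv$ of $H$, add arcs $(u'',v')$ and $(v'',u')$ of capacity $g^2\tau+1$. Let $\pi$ be uniform on $\{v':v\in W\}$.

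Starting from the empty set, add $\{v':v\in Y\}$, then both copies of each component of $H-Y$ in turn, and finally $\{v'':v\in Y\}$. Each step adds measure at most $1/g$. The only arcs that ever leave the current set are the arcs $(v',v'')$ with $v\in Y$. So $J$ has a $\gamma$-chain of width $g\tau$.

Lemma 2 finds a set $U$ with $1/g\le\pi(U)\le1-1/g$ and $w(U)\le g^2\tau$. Partition $V(H)$ into

$$A=\{v:v',v''\in U\},\qquad Z=\{v:v'\in U,\ v''\notin U\},\qquad D=\{v:v'\notin U\}.$$

The bound on $w(U)$ shows that $|Z|\le g^2\tau$ and that no edge joins $A$ to $D$. Each of $A\cup Z$ and $D$ contains between $2g^2\tau$ and $N-2g^2\tau$ nodes of $W$.

We finish with the standard recursion for approximating treewidth [2, 15]. Given an induced subgraph and a set $W$ of at most $N$ of its nodes, it builds a decomposition whose root bag contains $W$. If the subgraph has at most $N$ nodes, use one bag. Otherwise enlarge $W$ to size $N$ and find $A,Z,D$ in the subgraph as above. Recurse on $A\cup Z$ with the set $(W\cap A)\cup Z$, and on $D\cup Z$ with the set $(W\cap D)\cup Z$. Both sets have size at most $N$. Join the two decompositions through a new root bag $W\cup Z$.

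Every bag has at most $3g^3\tau$ nodes. To bound the number of calls, give a subgraph with $n'$ nodes the potential $n'-g^2\tau$. The two children of a call have positive integer potentials whose sum is at most that of their parent. Hence there are $O(|V(H)|)$ calls.

Run this procedure for $\tau=1,2,\dots$, abandoning a run if some returned set violates (2). A run succeeds by the time $\tau$ exceeds the treewidth. ∎

If $H$ has maximum degree $\Delta$, we can instead take $J=H$ with unit capacities. The chain then has width $\Delta g\tau$, and $Z$ consists of the nodes of $U$ with a neighbor outside $U$. The same recursion works with $\Delta\tau$ in place of $\tau$. So an $r$-approximation for undirected networks already approximates treewidth within a constant on graphs of bounded degree.

SSEH [12] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following is NP-hard: distinguish graphs having a set of volume $\delta$ and expansion at most $\eta$ from graphs in which every set of volume $\delta$ has expansion at least $1-\eta$. Wu, Austrin, Pitassi and Liu [18] show that under SSEH, treewidth is NP-hard to approximate within any constant.

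Recent preprints address constant-factor hardness of uniform sparsest cut [9] and of treewidth [3]. We do not rely on them. By Theorem 2, however, any proof that every constant factor is NP-hard for treewidth makes our directed lower bound depend only on $P\ne NP$.

**Theorem 3** *Assume SSEH. For every law $\varphi$ and every constant $1\le r<\rho(\hat\varphi)$, it is NP-hard to approximate inhibition of undirected networks under $\varphi$ within ratio $r$.*

*Proof.* For a weighted undirected graph $J$, let $\pi$ be the stationary measure of its random walk. Normalize the weights so that $w(U)$ is the probability that one stationary step goes from $U$ to its complement. Raghavendra, Steurer and Tulsiani [13, Theorem 3.5] prove that, under SSEH, for every positive integer $g$ and all $\zeta,\zeta'>0$, the following cases are NP-hard to distinguish.

- *Yes:* the nodes can be partitioned into $g$ sets $S_i$ of measure $1/g$, each with $w(S_i)\le(\zeta+o(\zeta))/g$.
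- *No:* every set $U$ has $w(U)\ge\Pr[\xi_1\ge a>\xi_2]-\zeta'$. Here $\xi_1,\xi_2$ are standard Gaussians with correlation $1-\zeta/2$, and $a$ is defined by $\Pr[\xi_1\ge a]=\pi(U)$.

Fix $g$ so that Lemma 2 applies with $\gamma=1/g$, and then take $\zeta'=\zeta$ small. In the Yes case, the unions $S_1\cup\dots\cup S_i$ form a $\gamma$-chain of width $2\zeta$. The lemma then finds a set of measure between $1/g$ and $1-1/g$ with $w(U)\le2g\zeta$.

In the No case there is no such set. For these measures $a$ is bounded in terms of $g$. With probability $\Omega_g(\sqrt\zeta)$ we have $\xi_1\in[a,a+\sqrt\zeta]$, and given this, $\xi_2<a$ with constant probability. Thus $w(U)\ge\Omega_g(\sqrt\zeta)-\zeta>2g\zeta$. Checking the returned set distinguishes the two cases. ∎

## 4 AN APPROXIMATION ALGORITHM FOR CONVEX LAWS

In this section we match the lower bound for convex laws. The algorithm puts a price on the budget, computes a minimum cut, and scales the attack down if it overspends. Different edges may follow different laws.

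Fix a rational $\beta\in(0,1)$ and put $\rho=1/(1-\beta)$. Suppose that every $f_e$ is positive and nonincreasing, with $\beta(\hat f_e)\le\beta$. Let $K$ be the constant of Lemma 1(a). We may assume that $t$ is reachable from $s$.

Give each edge a finite list of *allowed* amounts. For a budget $A>0$ and a target $T>0$, the procedure Probe$(A,T)$ is as follows.

1. Give edge $e$ the weight $\min_b\{f_e(b)+\beta Tb/A\}$, where $b$ ranges over its allowed amounts. An edge with an empty list has infinite weight.
2. Find a minimum-weight cut $X$. For $e\in X$, let $b_e$ attain the minimum in step 1.
3. Put $u=\sum_{e\in X}b_e/A$. Return $X$ with the amounts $b'_e=b_e/\max\{1,u\}$.

The returned strategy spends at most $A$.

**Lemma 3** *Suppose some strategy with allowed amounts spends at most $A$ and has value at most $T/\rho$. Then $u<1/\beta$ and $\sum_{e\in X}\hat f_e(b'_e)\le T$.*

*Proof.* The claim is trivial if $X$ is empty. Otherwise $C=\sum_{e\in X}f_e(b_e)$ is positive. Comparing $X$ with the assumed strategy gives

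$$C+\beta Tu\ \le\ (1-\beta)T+\beta T=T.$$

Thus $0<C\le(1-\beta u)T$, and in particular $u<1/\beta$. Moreover,

$$(1-\beta u)\sum_{e\in X}\hat f_e(b'_e)\ \le\ \sum_{e\in X}\hat f_e(b_e)\ \le\ C.$$

The first inequality is immediate for $u\le1$, and is (1) for $u>1$. Divide by $1-\beta u$. ∎

**Theorem 4** *Fix $\beta$ as above and $\epsilon>0$. For directed or undirected networks in which every $f_e$ is positive, nonincreasing, convex and polynomial-time computable, with $\beta(f_e)\le\beta$, there is a $(\rho+\epsilon)$-approximation that uses $O(\log\log m)$ minimum cut computations.*

*Proof.* Let $\eta\le1/2$ be the reciprocal of a large integer. Allow all multiples of $\eta B/m$ in $[0,B]$, and put $A=(1+\eta)B$. Rounding up the amounts of an optimal strategy gives an allowed strategy that spends at most $A$ and has value at most $R(B)$.

Call a target $T$ *good* if Probe$(A,T)$ returns a strategy of value at most $T$. Since $\hat f_e=f_e$, Lemma 3 shows that every $T\ge\rho R(B)$ is good.

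Let $L$ be the minimum cut value under capacities $f_e(B)$. Then

$$L\le R(B)\le K^{\lceil\log_2m\rceil}L,$$

where the upper bound comes from spending $B/m$ on each edge of that cut.

Consider the targets $T_i=\rho L(1+\eta)^i$, from $i=0$ up to the first that is at least $\rho K^{\lceil\log_2m\rceil}L$. There are $O(\log m)$ of them, and the last is good. Either $T_0$ is good, or binary search between a bad index and a larger good index finds a good $T_i$ with $T_{i-1}$ bad. In both cases we obtain a good target that is at most $(1+\eta)\rho R(B)$.

Divide the amounts of the corresponding strategy by $1+\eta$. It now spends at most $B$. By Lemma 1(b), its value is at most $(1+2K\eta)(1+\eta)\rho R(B)$. This is at most $(\rho+\epsilon)R(B)$ for small $\eta$. ∎

For a fixed law, choosing $\beta$ just above $\beta(\hat\varphi)$ gives the ratio stated in the introduction. The same applies in the next section.

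## 5 AN APPROXIMATION ALGORITHM FOR STEP LAWS

In this section each edge has an explicit menu of attacks. Each attack has a price and a positive remaining capacity, and doing nothing is free. Thus $f_e(b)$ is the least capacity available at price at most $b$.

Scaling down such an attack may destroy its whole effect. We therefore scale on the convex envelopes and round afterwards. To limit the rounding error we guess the largest terms of the optimum, a standard device in budgeted optimization [5, 14]. Rounding an edge down can still multiply its remaining capacity, and Lemma 1(c) bounds the multiplier.

**Theorem 5** *Fix a rational $\beta\in(0,1)$ and $\epsilon>0$, and put $\rho=1/(1-\beta)$. For directed or undirected networks with explicit menus satisfying $\beta(\hat f_e)\le\beta$, there is a $(\rho+\epsilon)$-approximation.*

*Proof.* Put $K'=2K^{1+\lceil\log_2(1/\beta)\rceil}$. Fix an integer $j\ge2K'/\epsilon$ and a positive rational $\eta\le\epsilon/(2\rho)$. Take an optimal strategy whose amounts are menu prices.

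If its cut has at most $j$ edges, we find an optimum by trying every attack on at most $j$ edges and computing a minimum cut for each.

Otherwise, guess the set $F$ of the $j$ cut edges with the largest remaining capacities, together with their attacks. Let $C_F$ be the sum of these capacities and $\mu$ the least of them. Then $\mu\le R(B)/j$. Let $A$ be the budget left after paying for $F$, and put $C_0=R(B)-C_F$.

Delete $F$. If $A=0$, a minimum cut under the capacities $f_e(0)$ completes an optimal strategy. So suppose $A>0$. On each remaining edge, allow the menu prices $b$ with $f_e(b)\le\mu$. The rest of the optimal strategy uses allowed amounts, spends at most $A$, and has value $C_0$.

The number $C_0$ lies between the least capacity in any menu and the total capacity of the network. By trying polynomially many powers of $1+\eta$, we may therefore assume that

$$\rho C_0\le T\le(1+\eta)\rho C_0.$$

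By Lemma 3, Probe$(A,T)$ has $u<1/\beta$ and returns amounts with $\sum_{e\in X}\hat f_e(b'_e)\le T$.

We now round these amounts. Each $\hat f_e$ is piecewise linear. It agrees with $f_e$ at its breakpoints, among which we count $0$, and it is constant after the last one. Lower any amount beyond the last breakpoint to that breakpoint. While two amounts lie strictly inside linear pieces, transfer money between them, in a direction that does not increase the sum of the envelopes, until one reaches a breakpoint.

At most one edge $e$ remains strictly inside a piece $[a,a']$. This is the piece that contained $b'_e$. Round its amount down to $a$. Its remaining capacity is then

$$\hat f_e(a)\ \le\ 2K\hat f_e(a')\ \le\ 2K\hat f_e(b'_e)\ \le\ K'\hat f_e(b_e)\ \le\ K'\mu.$$

These inequalities use, in order, Lemma 1(c), monotonicity, doubling together with $b'_e\ge\beta b_e$, and the fact that $b_e$ is allowed.

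All amounts are now breakpoints, so the envelopes equal the true capacities. Restore $F$ with its guessed attacks. The cut defined by the same node partition gives a strategy that spends at most $B$ and has value at most

$$C_F+(1+\eta)\rho C_0+K'R(B)/j\ \le\ (\rho+\epsilon)R(B).$$

There are polynomially many guesses. We return the best feasible strategy they produce. ∎

## 6 EXTENSIONS

In this section we determine the threshold when funds cannot be moved freely. Suppose the edges are divided into a fixed number $k$ of *types*, each with its own positive budget. Burch et al. [4] give a pseudoapproximation for multiple budgets; we require every budget to be respected. By rescaling destruction costs, we may take each budget to be $1$.

For a convex law $\varphi$, define $h(u)=1$ for $0\le u\le1$, and

$$h(u)=\inf\{\varphi(ux)/\varphi(x):x>0,\ \varphi(x)>0\}\qquad\text{for }u>1.$$

Put $\rho_k=1/\hat h(k)$.

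**Theorem 6** *Fix $k$ and a polynomial-time computable convex law. If $\rho_k$ is finite, inhibition with $k$ budgets has a $(\rho_k+\epsilon)$-approximation for every fixed $\epsilon>0$. Theorems 2 and 3 hold for this problem for every constant $1\le r<\rho_k$.*

*Proof.* We begin with the algorithm. If $h$ vanished on $(1,\infty)$, then $\hat h(k)$ would be zero. So $h(u)>0$ for some $u>1$, and iterating shows that $\varphi$ is doubling.

By slightly lowering a supporting line of $\hat h$ at $k$, choose rationals $a_0$ and $a_1\ge0$ such that $h(u)\ge a_0-a_1u$ for all $u\geq 0$, and $a_0-a_1k$ is positive and as close to $\hat h(k)$ as desired. Use the allowed amounts of Theorem 4 with $B=1$ and $A=1+\eta$. Run Probe with $a_1$ in place of $\beta$. Its output spends at most $A$ in total, and hence at most $A$ on each type.

The rounded optimum spends at most $kA$ in total. Suppose its value is at most $(a_0-a_1k)T$. The value $C$ before scaling then satisfies $C+a_1Tu\le a_0T$. The value $C'$ after scaling satisfies

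$$(a_0-a_1u)C'\ \le\ h(u)C'\ \le\ C\ \le\ (a_0-a_1u)T.$$

Since $C>0$, we get $C'\le T$. The search over $T$ and the final division by $1+\eta$ are as in Theorem 4, with $1/(a_0-a_1k)$ in place of $\rho$.

For the lower bound it suffices to reprove Lemma 2. Since $\hat h(k)<1/r$, there are $u_1,u_2\ge0$ and weights $\theta_1,\theta_2\ge0$ with sum $1$ such that

$$\theta_1u_1+\theta_2u_2\le k\qquad\text{and}\qquad\theta_1h(u_1)+\theta_2h(u_2)<1/r.$$

If $u_j\le1$, let $\psi_j$ be the constant function $1$. Otherwise let $\psi_j(b)=c_j\varphi(x_jb)$, with positive rationals $c_j,x_j$ chosen so that $\psi_j(1)\ge1$ and $\psi_j(u_j)$ is close to $h(u_j)$. We can ensure that

$$V=\theta_1\psi_1(u_1)+\theta_2\psi_2(u_2)<1/r.$$

Build a network with layers $0,\dots,2k$. Layer $0$ is $s$ and layer $2k$ is $t$; each counts as a copy of every node of $J$. Every other layer is an indestructible copy of $J$ with capacities multiplied by $\gamma/\kappa$. Label the $2k$ gaps between consecutive layers by the pairs $(i,j)$ with $1\le i\le k$ and $j\in\{1,2\}$. Across gap $(i,j)$, join the copies of each $v$ with $\pi(v)>0$ by an edge of type $i$ whose remaining capacity is $\pi(v)\psi_j(b/\pi(v))$. Each such edge follows the law $\varphi$ or is indestructible.

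Given a $\gamma$-chain, choose decreasing members of it as the source sides of the layers. We can do this so that the nodes whose edges are cut in gap $(i,j)$ have measure within $\gamma$ of $\theta_j/k$. Spread the amount $\theta_ju_j/k$ over these edges in proportion to $\pi$. This respects every budget. The copies of $J$ contribute at most $2k\gamma$, so by continuity the value is at most $V+o(1)$ as $\gamma\to0$, uniformly in $J$.

Now consider any strategy whose source side has measure below $\gamma$ or above $1-\gamma$ in every layer. In some gap, the cut edges have measure $q\ge1-2\gamma$. They all draw on one budget, so by Jensen's inequality they contribute at least $q\psi_j(1/q)\ge1-o(1)$.

Since $rV<1$, for small $\gamma$ the approximation cannot return such a strategy. Some layer therefore has a source side $U$ with $\gamma\le\pi(U)\le1-\gamma$. The returned value is below $1$, so $w(U)\le\kappa/\gamma$. This is (2). ∎

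For $\varphi(x)=(1+x)^{-\alpha}$, the envelope $\hat h(u)$ equals $u^{-\alpha}$ once $u\ge(\alpha+1)^{1/\alpha}$. Thus $\rho_k=k^\alpha$ for every $k\ge3$. For the inspectors of the introduction, the threshold is $4/3$ with one budget and $k$ with $k\ge2$ budgets.

## 7 CONCLUSIONS

In this section we mention three questions that our results leave open.

When $\rho(\hat\varphi)$ is infinite, our conditional lower bounds exclude every constant ratio, but they say nothing about growth with $n$. It would be interesting to know how that growth depends on the law, particularly for exponential damage.

For planar networks the threshold disappears, at least for piecewise-linear convex laws [11]. We do not know its value on intermediate classes, such as graphs of bounded degeneracy with no indestructible edges and comparable destruction costs.

Finally, Phillips [11] asked how to attack a flow whose value is a weighted sum over several sinks. One attack must then serve several cuts at once, so pricing the budget no longer leaves a single minimum cut problem. Do diminishing returns give a constant ratio there as well?

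## REFERENCES

[1] H. Aissi, D. Q. Chen, and R. Ravi, "Downgrading to minimize connectivity", arXiv:1911.11229, 2019.

[2] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks, "Approximating treewidth, pathwidth, frontsize, and shortest elimination tree", *J. Algorithms*, 18(2):238–255, 1995.

[3] É. Bonnet, "Constant-factor hardness of treewidth and related parameters", arXiv:2612.04558, 2026.

[4] C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips, and E. Sundberg, "A decomposition-based pseudoapproximation algorithm for network flow inhibition", in *Network Interdiction and Stochastic Integer Programming*, Kluwer, 2003, pp. 51–68.

[5] S. R. Chestnut and R. Zenklusen, "Hardness and approximation for network flow interdiction", *Networks*, 69(4):378–387, 2017.

[6] J. Chuzhoy, Y. Makarychev, A. Vijayaraghavan, and Y. Zhou, "Approximation algorithms and hardness of the $k$-route cut problem", *ACM Trans. Algorithms*, 12(1), 2016.

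[7] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "Selfish routing in capacitated networks", *Math. Oper. Res.*, 29(4):961–976, 2004.

[8] A. W. McMasters and T. M. Mustin, "Optimal interdiction of a supply network", *Naval Res. Logist. Quart.*, 17(3):261–268, 1970.

[9] OpenAI, "Constant-factor hardness of uniform sparsest cut", preprint, github.com/openai/math, 2026.

[10] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources", *Proc. 41st FOCS*, 2000, pp. 86–92.

[11] C. A. Phillips, "The network inhibition problem", *Proc. 25th STOC*, 1993, pp. 776–785.

[12] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture", *Proc. 42nd STOC*, 2010, pp. 755–764.

[13] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems", *Proc. 27th CCC*, 2012. Full version: arXiv:1011.2586.

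[14] R. Ravi and M. X. Goemans, "The constrained minimum spanning tree problem", *Proc. 5th SWAT*, 1996, pp. 66–75.

[15] N. Robertson and P. D. Seymour, "Graph minors XIII: The disjoint paths problem", *J. Combin. Theory Ser. B*, 63(1):65–110, 1995.

[16] T. Roughgarden, "The price of anarchy is independent of the network topology", *J. Comput. System Sci.*, 67(2):341–364, 2003.

[17] R. K. Wood, "Deterministic network interdiction", *Math. Comput. Modelling*, 17(2):1–18, 1993.

[18] Y. Wu, P. Austrin, T. Pitassi, and D. Liu, "Inapproximability of treewidth, one-shot pebbling, and related layout problems", *J. Artificial Intelligence Res.*, 49:569–600, 2014.

[19] R. Zenklusen, "Network flow interdiction on planar graphs", *Discrete Appl. Math.*, 158(13):1441–1455, 2010.
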